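# Causal Proportional Hazards Estimation When Noncompliers Outlive Compliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a binary instrumental variable, the complier hazard ratio can be estimated from a partial likelihood with signed weights. The weighted risk set may then be negative, and it is customarily replaced by a small positive floor. Existing theory assumes that the complier risk set is never depleted. We determine what happens when it is. In a trial with one-sided noncompliance, let $\gamma$ be the ratio of the rates at which treated compliers and never-takers leave the risk set. With a fixed floor, the estimator keeps its usual normal limit for $1<\gamma<2$. For $2<\gamma<3$ it converges more slowly, to a normal mixture governed by a Brownian local time. For $\gamma>3$ the limit is a mixture of Chernoff distributions, and the rate exponent decreases to $1/3$. We also obtain both critical limits and the limits for all polynomially growing floors of sublinear order. No such floor gives the usual limit for every $\gamma$. Stopping the partial likelihood at a simple data-dependent time does, and this remedy also allows covariates and two-sided noncompliance.

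*keywords*: Cox proportional hazards model; Cube root asymptotics; Instrumental variable; Local time; Negative weights.

## 1 Introduction

Subjects who decline an assigned treatment often have a different prognosis from those who accept it. Instrumental variable (IV) methods allow for this by targeting the compliers, whose treatment follows their assignment. Complier quantities are recovered by subtraction: noncompliers seen in one arm cancel, on average, those hidden in the other.

With survival outcomes, this cancellation must take place within every risk set. If noncompliers live longer than compliers, late risk sets consist mostly of noncompliers. The sampling error of the subtraction eventually exceeds the number of compliers left. The estimated complier risk set then fluctuates around zero while failures continue to occur.

Several IV methods are available for proportional hazards models. Loeys and Goetghebeur (2003) and Cuzick et al. (2007) studied the complier hazard ratio in trials with noncompliance, and MacKenzie et al. (2016) proposed principal stratification weights. Kianian, Kim, Fine and Peng (2021) inserted the signed weights of Abadie (2003) into the partial likelihood, which accommodates covariates without modeling noncompliers. They observed irregular objective functions and bounded the weighted risk set below by a small floor. Their asymptotic theory, and their argument that the floor is harmless, assume that the limiting complier risk set is bounded away from zero.

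Later work has avoided signed denominators. Wang et al. (2023) used signed weights for a population hazard ratio, but their closed-form estimator does not divide by the risk set. Crommen et al. (2025) used nonnegative projected weights on a fixed interval at whose end compliers remain at risk. For the ordinary Cox estimator with bounded covariates, a fixed horizon is only a convenience (Andersen and Gill, 1982, Section 4). To our knowledge, it has not been asked whether the same is true with signed weights.

In this work, we show that it is not. A vanishing fraction of the sample can determine both the rate and the limit law of the estimator of Kianian et al. This happens with bounded weights, a strong instrument and a correctly specified model. It therefore differs from the slow rates caused by unbounded inverse probability weights (Khan and Tamer, 2010). Our proofs use the argmax approach of Kim and Pollard (1990). They also borrow ideas from nonstationary regression, where sums of localized functions are approximated by local times (Jeganathan, 2004; Wang and Phillips, 2009) and lead to mixed normal limits (Park and Phillips, 2001).

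Section 2 gives the framework, the estimators and the large sample results. Section 3 specializes them to a fixed floor, and Section 4 contains some remarks. Proofs are in the appendices.

## 2 Signed Weighted Partial Likelihood over the Whole Follow-up

### 2.1 Potential Outcomes Framework

Let $V$ be a binary instrument, $X$ a covariate vector, $D_v$ the binary treatment taken when $V=v$, $T_d$ the survival time under treatment $d$, and $C$ the censoring time. Compliers have $D_1>D_0$ and never-takers have $D_1=D_0=0$. Put $D=D_V$, $T=T_D$, $W=\min(T,C)$ and $\delta=1\{T\le C\}$. We observe $n$ independent copies of $(W,\delta,D,X,V)$. Write $Z=(D,X^T)^T$, $Y(t)=1\{W\ge t\}$ and $N(t)=1\{W\le t,\delta=1\}$. We assume:

- **(A1)** $(T_0,T_1,C,D_0,D_1)$ is independent of $V$ given $X$.
- **(A2)** $0<P(V=1|X)<1$, $D_1\ge D_0$, and $P(D_1>D_0|X)>0$.
- **(A3)** Among compliers, $C$ is independent of $T$ given $Z$.

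By Theorem 3.1 of Abadie (2003), every integrable $g$ satisfies
$$
E\{\kappa g(W,\delta,Z)\}=E[g(W,\delta,Z)1\{D_1>D_0\}],\qquad
\kappa=1-\frac{D(1-V)}{P(V=0|X)}-\frac{(1-D)V}{P(V=1|X)}. \tag{1}
$$

### 2.2 Model Formulation

Throughout, the hazard of a complier given $Z$ is $\lambda_0(t)\exp(\beta_0^TZ)$. For the exact limit theory we use the following special case.

**Model (M).** There are no covariates, and $P(V=1)=1/2$. A subject is a complier with probability $p\in(0,1)$ and a never-taker otherwise. Untreated compliers have hazard $\lambda>0$, and treated compliers have hazard $\lambda\theta_0$, where $\theta_0=e^{\beta_0}\le1$. Never-takers have hazard $\rho\in(0,1]$. Censoring is independent of everything else and has hazard $1-\rho$. Finally,
$$\gamma=\lambda\theta_0+1-\rho>1.$$

The unit of time is chosen so that never-takers leave the risk set at rate one. Treated compliers leave at rate $\gamma$. The model includes the null hypothesis $\beta_0=0$ and the uncensored case $\rho=1$. Our estimators depend on times only through their ranks, so the results also hold after any continuous, strictly increasing change of time scale.

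### 2.3 Estimation

Let $\hat\kappa_i$ be the weight in (1) with $P(V=1|X)$ fitted by logistic regression. Under (M), the fitted value is the sample mean of $V$. Define $S^{(j)}(\beta,t)=\sum_i\hat\kappa_iY_i(t)Z_i^{\otimes j}e^{\beta^TZ_i}$ for $j=0,1,2$. The estimator $\hat\beta$ of Kianian et al. is a maximizer, over the parameter space $\mathcal B$, of
$$
\ell_n(\beta)=\sum_{i=1}^n\hat\kappa_i\delta_i\left[\beta^TZ_i-\log\max\{S^{(0)}(\beta,W_i),\nu_n\}\right]. \tag{2}
$$
They take the floor $\nu_n$ to be constant. We allow $\nu_n=\nu n^b$, with $\nu>0$ and $0\le b<1$.

### 2.4 A Modified Objective Function

An alternative is to censor everyone before the weighted risk set becomes unreliable. Let
$$
\ell_n^\tau(\beta)=\sum_{i:\,W_i\le\tau}\hat\kappa_i\delta_i\{\beta^TZ_i-\log S^{(0)}(\beta,W_i)\},\qquad
\hat\tau=\inf\Big\{t:\sum_i\hat\kappa_i1\{W_i>t\}\le c_n\Big\},
$$
where $c_n/\sqrt n\to\infty$ and $c_n/n\to0$. Denote the maximizer of $\ell_n^{\hat\tau}$ on $\mathcal B$ by $\tilde\beta$.

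### 2.5 Large Sample Results

Define $y_c(t)=E\{\kappa Y(t)\}$, $s^{(j)}(\beta,t)=E\{\kappa Y(t)Z^{\otimes j}e^{\beta^TZ}\}$, $e_c=s^{(1)}/s^{(0)}$ and $v_c=s^{(2)}/s^{(0)}-e_c^{\otimes2}$. Let
$$\Sigma(\beta)=\int_0^\infty v_c(\beta,t)s^{(0)}(\beta_0,t)\lambda_0(t)\,dt,\qquad \Sigma=\Sigma(\beta_0).$$
We use the following regularity conditions.

- **(C1)** $\mathcal B$ is compact and convex, $\beta_0$ is an interior point, and $Z$ is bounded.
- **(C2)** The logistic model for $V$ is correct and has nonsingular information.
- **(C3)** $y_c(t)>0$ for every finite $t$. Given $(V,D,X)$, the process $N$ has an intensity $Y(t)\lambda^*(t|V,D,X)$, and $\int_0^\infty\big(E[Y(t)\{\lambda^*(t|V,D,X)+\lambda_0(t)\}^2]\big)^{1/2}dt<\infty$.
- **(C4)** $\Sigma$ is positive definite.

Put $M(t)=N(t)-\int_0^tY(s)e^{\beta_0^TZ}\lambda_0(s)ds$ and $\xi=\int_0^\infty\{Z-e_c(\beta_0,t)\}dM(t)$. Condition (C3) and Minkowski's inequality give $E\|\xi\|^2<\infty$, and (1) gives $E(\kappa\xi)=0$. A Taylor expansion in the logistic parameter then yields
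$$
U_n=n^{-1/2}\sum_i\hat\kappa_i\xi_i\to_dN(0,\Gamma),\qquad \Gamma=\mathrm{var}\{\kappa\xi+E(\xi\dot\kappa^T)I_\alpha\}.
$$
Here $\dot\kappa$ is the gradient of $\kappa$ in that parameter, and $I_\alpha$ is the influence function of its maximum likelihood estimator. The matrix $\Omega=\Sigma^{-1}\Gamma\Sigma^{-1}$ is the variance formula of Kianian et al.

**Theorem 1 (Stopped estimator).** *Under (A1)–(A3) and (C1)–(C4), $\ell_n^{\hat\tau}$ is well defined and strictly concave on $\mathcal B$ with probability tending to one, and $n^{1/2}(\tilde\beta-\beta_0)\to_dN(0,\Omega)$.*

Condition (C3) does not compare the tails of the compliance classes. It holds when the hazards are bounded, $y_c>0$ and $\int P(W>t)^{1/2}dt<\infty$. In particular, Model (M) satisfies (C2)–(C4) for every $\gamma$.

To describe $\hat\beta$ under (M), define
$$
\eta=\frac{\gamma-1}{2\gamma-1},\qquad b_1=3\eta-1=\frac{\gamma-2}{2\gamma-1},\qquad b_2=\frac{5\eta-2}3=\frac{\gamma-3}{6\gamma-3}.
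$$
At time $t$, the number of compliers at risk has order $ne^{-\gamma t}$, and the subtraction error has order $(ne^{-t})^{1/2}$. The two are equal when both are $n^\eta$. Near that time the rescaled risk set converges to
$$\mathbb S(z)=\mu z^\gamma+(1-p)^{1/2}\,\mathbb B(z),\qquad z\ge0.$$
Here $\mathbb B$ is a standard Brownian motion. With $a=p\theta_0/2$, we have $\mu=a$ if $\beta_0<0$ and $\mu=2a$ if $\beta_0=0$. Let
$$
L(dz)=\lim_{\epsilon\downarrow0}\frac{1-p}{2\epsilon}1\{|\mathbb S(z)|\le\epsilon\}\,dz,\qquad
\Lambda_k=\rho\int_0^\infty(az^\gamma)^kL(dz),\quad k=1,2.
$$
Thus $L$ is the local time of $\mathbb S$ at zero. Almost surely, $\Lambda_k$ is finite because $\mathbb S(z)\to\infty$, and positive by the Cameron–Martin theorem.

Let $\mathcal N$ be standard normal. Let $\mathcal C$ have Chernoff's distribution, that of the maximizer of $\mathbb W(u)-u^2$ for a two-sided Brownian motion $\mathbb W$. Both are independent of $\mathbb S$. Finally, with $\log_+x=\log\max(x,1)$, let
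$$\Psi(w)=\int_{-\infty}^\infty\{\log_+(x+w)-\log_+x\}^2dx,\qquad w\ge0.$$

**Theorem 2 (Rates and limit laws).** *Assume (M), (C1) and $0\le b<1/2$.*

*(a) If $b>b_1$, then $n^{1/2}(\hat\beta-\beta_0)\to_dN(0,\Omega)$.*

*(b) If $b=b_1$, then $n^{1/2}(\hat\beta-\beta_0)\to_d\Sigma^{-1}(\Gamma+\Lambda_2/\nu)^{1/2}\mathcal N$.*

*(c) If $b_2<b<b_1$, then $n^{(1+b-b_1)/2}(\hat\beta-\beta_0)\to_d\Sigma^{-1}(\Lambda_2/\nu)^{1/2}\mathcal N$.*

*(d) If $b=b_2$, then $n^{(1+b-b_1)/2}(\hat\beta-\beta_0)\to_d\arg\max_u\{\mathbb G(u)-\Sigma u^2/2\}$. Given $\mathbb S$, the process $\mathbb G$ is continuous and centered Gaussian, with $\mathbb G(0)=0$ and*
$$\mathrm{var}\{\mathbb G(u)-\mathbb G(u')\mid\mathbb S\}=\rho\nu\int_0^\infty\Psi(az^\gamma|u-u'|/\nu)\,L(dz).$$

*(e) If $b<b_2$, then*
$$\left(\frac{n^{1-\eta}}{\log n}\right)^{2/3}(\hat\beta-\beta_0)\to_d\left\{\frac{4(b_2-b)^2\Lambda_1}{\Sigma^2}\right\}^{1/3}\mathcal C.$$

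**Theorem 3 (Large floors).** *Assume (M), (C1) and $1/2\le b<1$. Then*
$$\hat\beta-\beta_0=\Sigma^{-1}\left\{\frac{U_n}{\sqrt n}+\frac{\lambda a}{\gamma\mu}\frac{\nu_n}n\right\}+o_p(\nu_n/n).$$

Together, Theorems 2 and 3 show that $n^{1/2}(\hat\beta-\beta_0)\to_dN(0,\Omega)$ if and only if
$$\frac{\gamma-2}{2\gamma-1}<b<\frac12 .$$
A smaller floor admits too much noise, and a larger one creates bias. The interval closes as $\gamma\to\infty$, so no single $b$ works for all $\gamma$. By Theorem 1, the difficulty belongs to the objective function (2) and not to the estimation problem.

## 3 The Case of a Fixed Floor

Setting $b=0$ gives the following results for the estimator as originally proposed.

| Ratio of exit rates | Order of $\hat\beta-\beta_0$ | Limit |
|---|---|---|
| $1<\gamma<2$ | $n^{-1/2}$ | $N(0,\Omega)$ |
| $\gamma=2$ | $n^{-1/2}$ | Mixed normal |
| $2<\gamma<3$ | $n^{-(\gamma+1)/(4\gamma-2)}$ | Mixed normal |
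| $\gamma=3$ | $n^{-2/5}$ | Theorem 2(d) |
| $\gamma>3$ | $n^{-2\gamma/(6\gamma-3)}(\log n)^{2/3}$ | Mixed Chernoff |

For example, suppose there is no censoring and no treatment effect, and compliers have 2.5 times the hazard of never-takers. The error then has exact order $n^{-7/16}$. Every interval centered at $\hat\beta$ with length $O_p(n^{-1/2})$ has coverage tending to zero. The limit is also proportional to $\nu^{-1/2}$, so lowering the floor makes the estimator asymptotically less precise.

Kianian et al. report frequent convergence failures in their second simulation scenario, where always-takers outlive compliers. This is consistent with the mechanism above, although Theorem 2 does not cover that design and its ratio of exit rates is only about 1.12. The design has unbounded follow-up, so it violates their lower bound on the complier risk set. It satisfies the conditions of Theorem 1.

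## 4 Concluding Remarks

Signed weights remove noncompliers from the population partial likelihood. The survival of noncompliers can nevertheless determine the sampling behavior of its empirical maximizer. Stopping at $\hat\tau$ prevents this, and attains the variance $\Omega$ without any further regression model.

Theorems 2 and 3 are proved for Model (M) and for the global maximizer of (2). They do not concern the projected nonnegative weights that Kianian et al. also propose, which require a regression of $V$ on the outcome. Nor do they affect studies that end while a substantial fraction of compliers remain at risk. We have not assessed finite-sample accuracy, and we expect slow convergence to the limits when $\nu$ is very small.

## Appendix A. Proof of Theorem 1

In the appendices, $c$ and $C$ denote positive constants that do not depend on $n$, and $\langle\cdot\rangle$ denotes predictable variation. In this appendix the filtration is generated by all $(V_i,D_i,X_i)$ and the observed histories, so the $\hat\kappa_i$ are known at time zero.

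**Lemma 1.** *Assume (A1)–(A3) and (C1)–(C4). Let $\tau_n\to_p\infty$ be stopping times such that*
$$\max_{j\le2}\ \sup_{\beta\in\mathcal B,\,t\le\tau_n}\|n^{-1}S^{(j)}(\beta,t)-s^{(j)}(\beta,t)\|/y_c(t)\to_p0.\tag{3}$$
*Then, with probability tending to one, $\ell_n^{\tau_n}$ is well defined and strictly concave on $\mathcal B$, and*
$$\ell_n^{\tau_n}(\beta)-\ell_n^{\tau_n}(\beta_0)\le\sqrt n(\|U_n\|+1)\|\beta-\beta_0\|-cn\|\beta-\beta_0\|^2,\qquad\beta\in\mathcal B.\tag{4}$$
*If $r_n\to0$ and $\liminf\sqrt n\,r_n>0$, then, uniformly for bounded $u$,*
$$\frac{\ell_n^{\tau_n}(\beta_0+r_nu)-\ell_n^{\tau_n}(\beta_0)}{nr_n^2}=\frac{u^TU_n}{\sqrt n\,r_n}-\frac12u^T\Sigma u+o_p(1).\tag{5}$$

*Proof.* By (1) and (C1), $s^{(0)}\ge cy_c$ and $\|s^{(j)}\|\le Cy_c$. Thus (3) implies that $S^{(0)}>0$ on $\mathcal B\times[0,\tau_n]$ with probability tending to one. It also implies that $E_n=S^{(1)}/S^{(0)}$ and $S^{(2)}/S^{(0)}-E_n^{\otimes2}$ are uniformly within $o_p(1)$ of $e_c$ and $v_c$ there.

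The function $v_c$ is bounded and is Lipschitz in $\beta$, uniformly in $t$. The uniform law of large numbers therefore gives, uniformly on $\mathcal B$,
$$-n^{-1}\nabla^2\ell_n^{\tau_n}(\beta)=n^{-1}\sum_i\kappa_i\delta_iv_c(\beta,W_i)+o_p(1)=\Sigma(\beta)+o_p(1).$$
The matrices $v_c(\beta,t)$ and $v_c(\beta_0,t)$ are covariances under laws whose density ratio is bounded above and below. Hence $\Sigma(\beta)\ge c\Sigma$. By Taylor's theorem, it remains to prove that $n^{-1/2}\nabla\ell_n^{\tau_n}(\beta_0)=U_n+o_p(1)$.

Evaluate all functions at $\beta_0$. The score is unchanged when $dN_i$ is replaced by $dM_i$, so
$$\sqrt nU_n-\nabla\ell_n^{\tau_n}(\beta_0)=\sum_i\hat\kappa_i\int_0^\infty\{H_0(t)+H_1(t)Z_i\}\,dM_i(t),$$
where $H_1=1\{t>\tau_n\}$ and $H_0=(E_n-e_c)1\{t\le\tau_n\}-e_cH_1$. These processes are predictable. They are bounded by a constant with probability tending to one, and they converge to zero in probability uniformly on bounded intervals.

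Write $dM_i=dM_i^*+\varpi_i\,dt$, where $dM_i^*=dN_i-Y_i\lambda_i^*dt$ and $\varpi_i=Y_i(\lambda_i^*-e^{\beta_0^TZ_i}\lambda_0)$. The terms in $M_i^*$ form a local martingale with predictable variation $o_p(n)$. They are $o_p(\sqrt n)$ by Lenglart's inequality.

For $j=0,1$, both $\kappa Z^{\otimes j}M(t)$ and $\kappa Z^{\otimes j}M^*(t)$ have mean zero, the former by (1) and (A3). Hence $E\{\kappa Z^{\otimes j}\varpi(t)\}=0$ for almost every $t$, and
$$E\int_{t_0}^\infty\Big\{\Big\|\sum_i\kappa_iZ_i^{\otimes j}\varpi_i\Big\|+n^{-1/2}\sum_i|\varpi_i|\Big\}dt\le C\sqrt n\int_{t_0}^\infty\{E\varpi(t)^2\}^{1/2}dt .$$
By (C3), the last integral is finite at $t_0=0$ and tends to zero as $t_0\to\infty$. Also $\max_i|\hat\kappa_i-\kappa_i|=O_p(n^{-1/2})$. Splitting at a large $t_0$ shows that the terms in $\varpi_i$ are $o_p(\sqrt n)$. ∎

*Proof of Theorem 1.* The summands of $S^{(j)}$, indexed by $t$, $\beta$ and the logistic parameter near its true value, form a Donsker class. Indeed, they are products of indicators of half-lines and bounded Lipschitz parametric families. It follows that $n^{-1}S^{(j)}-s^{(j)}$ and $n^{-1}\sum_i\hat\kappa_iY_i-y_c$ are uniformly $O_p(n^{-1/2})$.

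Consequently $y_c(t)\ge c_n/(2n)$ on $[0,\hat\tau]$ with probability tending to one, and the left side of (3) is $O_p(\sqrt n/c_n)$. Since $c_n/n\to0$, we also have $\hat\tau\to_p\infty$. Now (4) gives root-$n$ consistency, and (5) gives $\sqrt n(\tilde\beta-\beta_0)=\Sigma^{-1}U_n+o_p(1)$. ∎

## Appendix B. Proofs of Theorems 2 and 3

### B.1 Notation and localization

Enlarge the filtration $(\mathcal F_t)$ so that the compliance classes are known at time zero. Let $R_1$ and $R_0$ count the treated and untreated compliers at risk. Let $R_+$ and $R_-$ count the never-takers at risk with $V=0$ and $V=1$. Given $\mathcal F_0$, these are independent pure death processes, with rates $\gamma$, $\lambda+1-\rho\ge\gamma$, $1$ and $1$.

The last group has weight $-\hat r$, where $\hat r=\sum(1-V_i)/\sum V_i$. All other weights equal one. Put
$$A=\theta_0R_1,\qquad G=R_+-\hat rR_-,\qquad S=A+R_0+G,\qquad h=e^{\beta-\beta_0}-1 .$$
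Then $S^{(0)}(\beta,\cdot)=S+hA$. The parameter $h$ always ranges over the image of $\mathcal B$, a compact subset of $(-1,\infty)$.

We have $\sum_i\hat\kappa_idN_i=d\bar M+\bar\lambda\,dt$, where $\bar M$ is a martingale, $d\langle\bar M\rangle=Q\,dt$, and
$$\bar\lambda=\lambda(A+R_0)+\rho G,\qquad Q=\lambda(A+R_0)+\rho(R_++\hat r^2R_-).$$
Define $f_n(x)=\log\max(x,\nu_n)$, $f_n'(x)=1\{x>\nu_n\}/x$ and $\Delta_h=f_n(S+hA)-f_n(S)$.

Let $\sigma_n=n^\eta$, $t_n=(\log n)/(2\gamma-1)$ and $z=e^{t_n-t}$. Then
$$ne^{-t}=\sigma_n^2z,\qquad ne^{-\gamma t}=\sigma_nz^\gamma,\qquad \sigma_n=o(\sqrt n).$$
We write $S[z]$, and similarly for other processes, for the value at the time corresponding to $z$.

Let $E_0=\{\hat r\le2,\ R_+(0)\ge n(1-p)/4\}$, whose probability tends to one. If $R$ is one of the four processes and has rate $\gamma'$, then $e^{\gamma't}\{R(t+)-ER(t)\}$ is a martingale. Doob's inequality and $E(|\hat r-1|;E_0)=O(n^{-1/2})$ give
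$$E\Big[\sup_{k\le t\le k+1}\{|R_1-ER_1|+|R_0-ER_0|+|G|\};E_0\Big]\le C(ne^{-k})^{1/2}.\tag{6}$$
Summing over $k$, we obtain for deterministic $\tau$
$$E\Big[\sup_{t\le\tau}\frac{|R_1-ER_1|+|R_0-ER_0|+|G|}{ne^{-\gamma t}};E_0\Big]\le Ce^{-(\gamma-1/2)(t_n-\tau)}.\tag{7}$$
Thus Lemma 1 applies to every deterministic $\tau_n\to\infty$ with $t_n-\tau_n\to\infty$.

Fix $K>1$. Let $I(t)$ be the predictable indicator that $E_0$ holds and that, at time $t$,

- $R_1+R_0\le Kne^{-\gamma t}$ and $R_++R_-\le Kne^{-t}$;
- if $z\ge K$, then $\inf_h(S+hA)\ge K^{-1}ne^{-\gamma t}$.

By (7) and the maximal inequality for nonnegative supermartingales,
$$\lim_{K\to\infty}\liminf_nP(I\equiv1)=1.\tag{8}$$
From now on constants may depend on $K$. When $I=1$, we have $Q\,|dt|\le C\sigma_n^2\,|dz|$.

### B.2 Reduction to a martingale

Suppose $b<1/2$. Choose $c_*>\max(\eta,b)$ with $2c_*-\max(\eta,b)<1/2$, and define $\tau_n$ by $ne^{-\gamma\tau_n}=n^{c_*}$. Lemma 1 applies, and the floor is inactive on $[0,\tau_n]$ with probability tending to one. When this holds and $I\equiv1$,
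$$\ell_n(\beta)-\ell_n(\beta_0)=\ell_n^{\tau_n}(\beta)-\ell_n^{\tau_n}(\beta_0)+\mathcal R_n(h)-\Xi_n(h),\qquad \Xi_n(h)=\int_{z<K}I\Delta_h\,d\bar M,\tag{9}$$
where
$$\mathcal R_n(h)=\log(1+h)\sum_i\int_{\tau_n}^\infty ID_i\,dN_i-\int_{t>\tau_n,\,z\ge K}I\Delta_h\,d\bar M-\int_{\tau_n}^\infty I\Delta_h\bar\lambda\,dt .$$

**Lemma 2.** *Uniformly in $x>0$, $E\sup_{|h|\le x}|\mathcal R_n(h)|\le x\cdot o(\sqrt n)$.*

*Proof.* The first term contributes at most $Cxn^{c_*}$. For the others, use $\Delta_h=\int_0^hAf_n'(S+vA)\,dv$. It suffices to bound their derivatives in $L^1$, uniformly in $v$.

In the second term, $IAf_n'(S+vA)\le K^2$. Its derivative therefore has variance at most $Cne^{-\tau_n}=o(n)$.

For the third term, note that $|\bar\lambda-\rho(S+vA)|\le C(R_1+R_0)$ and $|y|f_n'(y)\le1$. Hence
$$IAf_n'(S+vA)|\bar\lambda|\le C\{ne^{-\gamma t}+(ne^{-\gamma t})^2If_n'(S+vA)\}.$$
Condition on $\mathcal G$, the $\sigma$-field generated by $\mathcal F_0$ and the whole paths of $R_1,R_0,R_-$. On $E_0$, each binomial probability of $R_+(t)$ is at most $C(ne^{-t})^{-1/2}$. Also $\sup_y\sum_{j=0}^nf_n'(y+j)\le C\log n$. Therefore
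$$E\{If_n'(S+vA)\}\le C\min\{\nu_n^{-1},(ne^{-t})^{-1/2}\log n\}.$$
Integrating over $t>\tau_n$, and using $ne^{-\tau_n}\ge\sigma_n^2$, gives the bound $C\{n^{c_*}+n^{2c_*-\max(\eta,b)}\log n\}=o(\sqrt n)$. ∎

### B.3 Moment bounds

We have
$$\Psi(w)=\int_1^{1+w}\log^2x\,dx+\int_1^\infty\log^2(1+w/x)\,dx .$$
The second integral is asymptotic to $w^2$ at zero and is $O(w)$ at infinity. Hence
$$\Psi(w)\sim w^2\quad(w\to0),\qquad\Psi(w)\sim w\log^2w\quad(w\to\infty).\tag{10}$$
So $\Psi$ lies between constant multiples of $\psi(w)=(1+w)\log^2(1+w)$. The ratio $\psi(w)/w$ increases, and $\psi(w)/w^2$ decreases from one. Define $\phi_n(x)^2=\sigma_n\nu_n\psi(x\sigma_n/\nu_n)$.

**Lemma 3.** *We have*
$$E|\Xi_n(h)-\Xi_n(h')|^4\le C\phi_n(|h-h'|)^4,\qquad E\sup_{|h|\le x}|\Xi_n(h)|\le C\phi_n(x).$$
*The part of $\Xi_n(h)$ from $z<z_0$ has variance at most $Cz_0^{1/2}\phi_n(|h|)^2$.*

*Proof.* The process $\Phi=S-R_+$ is $\mathcal G$-measurable. Write $(\Delta_h-\Delta_{h'})^2[z]=g_z(R_+[z])$, where
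$$g_z(j)=\{f_n(j+\Phi[z]+hA[z])-f_n(j+\Phi[z]+h'A[z])\}^2.$$
Put $\omega=|h-h'|A[z]/\nu_n$. As a function of real $j$, $g_z$ is unimodal, with integral $\nu_n\Psi(\omega)$ and maximum $\log^2(1+\omega)$. Thus
$$\Big|\sum_{j\in\mathbb Z}g_z(j)-\nu_n\Psi(\omega)\Big|\le\log^2(1+\omega).\tag{11}$$
Let $w=|h-h'|\sigma_n/\nu_n$. If $z\le K$ and $A[z]\le K\sigma_nz^\gamma$, then
$$\sum_jg_z(j)\le C\nu_n\psi(w),\qquad \max_jg_z(j)\le C\psi(w).\tag{12}$$

A binomial law with variance $v$ has characteristic function bounded in modulus by $\exp\{-2v\sin^2(x/2)\}$. By Fourier inversion, its probabilities are at most $Cv^{-1/2}$, and successive probabilities differ by at most $Cv^{-1}$.

Let $z'<z\le K$ and $k\le R_+(0)/2$, and work on $E_0$. Given $\mathcal G$ and $R_+[z']=k$, the increment $R_+[z]-k$ is binomial with variance at least $c\sigma_n^2(z-z')$. Writing $q(j)=P(R_+[z]=j\mid R_+[z']=k,\mathcal G)$, we get
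$$P(R_+[z']=k\mid\mathcal G)\le\frac C{\sigma_n\sqrt{z'}},\qquad q(j)\le\frac C{\sigma_n\sqrt{z-z'}},\qquad|q(j+1)-q(j)|\le\frac C{\sigma_n^2(z-z')}.\tag{13}$$
For large $n$, the restriction on $k$ holds whenever $I[z']=1$.

Let $\mathcal V$ be the total predictable variation of $\Xi_n(h)-\Xi_n(h')$. By (12) and (13),
$$E\mathcal V\le C\sigma_n\nu_n\psi(w)\int_0^K\frac{dz}{\sqrt z},\qquad
E\mathcal V^2\le C\{\sigma_n\nu_n\psi(w)\}^2\int_0^K\!\!\int_0^z\frac{dz'\,dz}{\sqrt{z'(z-z')}}.$$
Both integrals are finite. Restricting the first to $z<z_0$ proves the last assertion.

The Burkholder–Rosenthal inequality bounds the fourth moment by a constant times the sum of $E\mathcal V^2$ and the expected sum of fourth powers of the jumps. The latter is at most $C\psi(w)E\mathcal V$ by (12). This proves the first assertion.

Finally, $\Xi_n$ is continuous in $h$, and $\phi_n(2^{-k}x)\le2^{-k/2}\phi_n(x)$. Dyadic chaining bounds the expected supremum by $C\sum_{k\ge0}2^{k/4}\phi_n(2^{-k}x)\le C\phi_n(x)$. ∎

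### B.4 Convergence to local time

Consider cases (b)–(e), in all of which $\eta\ge1/3$. Let $r_n^{-1}$ be the normalization in Theorem 2, and put $B_n=nr_n^2$ and $w_n=r_n\sigma_n/\nu_n$. Then $n^{-1/2}\le r_n\to0$.

In cases (b)–(d), $w_n=n^{3(b_2-b)/2}/\nu$ and $\sigma_n\nu_n/B_n^2=1/(\nu w_n^2)$. In case (e), $\log w_n\sim(b_2-b)\log n$ and $\sigma_n\nu_nw_n/B_n^2=1/\log^2n$. By (10) and the monotonicity of $\Psi$, locally uniformly in $x\ge0$,
$$\frac{\sigma_n\nu_n\Psi(w_nx)}{B_n^2}\to\Upsilon(x)=\begin{cases}x^2/\nu&\text{in (b), (c)},\\ \nu\Psi(x/\nu)&\text{in (d)},\\ (b_2-b)^2x&\text{in (e)}.\end{cases}\tag{14}$$
In particular, $\phi_n(r_n)=O(B_n)$.

Fix $J=[z_0,K]$ with $z_0>0$. On $E_0$, the martingale $\mathcal M_n(t)=e^{t-t_n}G(t+)/\sigma_n$ has jumps $O(\sigma_n^{-1})$ while $z\ge z_0$. It is $o_p(1)$ at any fixed time, and $\langle\mathcal M_n\rangle[z]\to_p(1-p)/z$. The martingale central limit theorem and Brownian time inversion give $G/\sigma_n\to_d(1-p)^{1/2}\mathbb B$. Together with the law of large numbers, this gives, in the uniform norm on $J$,
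$$S/\sigma_n\to_d\mathbb S,\qquad A/\sigma_n\to_paz^\gamma,\qquad Q/(\sigma_n^2z)\to_p\rho(1-p).\tag{15}$$
Also, $I=1$ on $[z_0,K)$ with probability tending to one.

**Lemma 4.** *Jointly with (15), and jointly for finitely many pairs $(u,u')$,*
$$B_n^{-2}\int_{z\in J}I(\Delta_{ur_n}-\Delta_{u'r_n})^2Q\,dt\to_d\rho\int_J\Upsilon(az^\gamma|u-u'|)\,L(dz).$$
*For every $\epsilon>0$, the times with $|S|>\epsilon\sigma_n$ contribute $o_p(1)$.*

*Proof.* Take $h=ur_n$ and $h'=u'r_n$ in $g_z$, and set $k_z=\sigma_ng_z/B_n^2$. Redefine $k_z=0$ if $E_0$ fails or $A[z]>K\sigma_nz^\gamma$. With probability tending to one this changes nothing. By (15), the quantity in the lemma equals
$$\{\rho(1-p)+o_p(1)\}\int_J\sigma_nk_z(R_+[z])\,dz .$$
The mass $m_n(z)=\sum_jk_z(j)$ is $\mathcal G$-measurable, and it is bounded by (12) and (14).

*Step 1: concentration.* If $|j+\Phi|>\epsilon\sigma_n$ and $n$ is large, the bound $f_n'(y)\le1/|y|$ gives
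$$k_z(j)\le\frac{C\sigma_n^3r_n^2}{B_n^2(j+\Phi)^2}\le\frac{C\sigma_n^3}{n(j+\Phi)^2}.$$
Over these $j$, both $\sum k_z(j)$ and $\max\sigma_nk_z(j)$ are therefore $O(\sigma_n^2/n)=o(1)$. This proves the last assertion.

*Step 2: smoothing.* Let
$$\chi_z(j)=\sigma_nk_z(j)-\frac{m_n(z)}{2\epsilon}1\{|j+\Phi[z]|\le\epsilon\sigma_n\}.$$
For fixed $\epsilon$ and large $n$, we have $\sum|\chi_z|\le C\sigma_n$, with $C$ free of $\epsilon$. Also $\sum\chi_z=o(\sigma_n)$, and the sum of $|\chi_z|$ outside the displayed window is $o(\sigma_n)$.

Subtract from $q(j)$ its value at one point of the window. By (13),
$$\Big|\sum_j\chi_z(j)q(j)\Big|\le C\min\Big\{\frac1{\sqrt{z-z'}},\frac\epsilon{z-z'}\Big\}+\frac{o(1)}{\sqrt{z-z'}}\le\frac{C\sqrt\epsilon}{(z-z')^{3/4}}+\frac{o(1)}{\sqrt{z-z'}}.$$
Moreover, $E\{|\chi_{z'}(R_+[z'])|\mid\mathcal G\}\le C/\sqrt{z'}$. The event $R_+[z']>R_+(0)/2$ has exponentially small probability on $E_0$ and can be ignored, since $|\chi_z|\le C\sigma_n$. Integrating over $z'<z$ gives
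$$\limsup_nE\Big\{\int_J\chi_z(R_+[z])\,dz\Big\}^2\le C\sqrt\epsilon.\tag{16}$$

*Step 3: the mass.* Let $m(z)=\Upsilon(az^\gamma|u-u'|)$. We claim that, for every interval $J'\subset J$,
$$\int_{J'}(m_n-m)\,dz\to_p0.\tag{17}$$
By (11), (14) and (15), $m_n=m+o_p(1)+O[\{\nu_n(1+w_n)\}^{-1}]$ uniformly on $J$. This proves (17) if $b>0$ or in case (e).

In the remaining cases, $b=0$ and the fractional part of $\Phi$ matters. We first show that it is equidistributed, in the sense that
$$\int_{J'}e^{2\pi ik\Phi[z]}\,dz\to_p0\qquad\text{for every integer }k\ne0.\tag{18}$$
Modulo one, $\Phi=\theta_0R_1-(\hat r-1)R_-$. The variable $\sqrt n(\hat r-1)$ has a nondegenerate normal limit, and $R_-[z]=(1-p)\sigma_n^2z/2+O_p(\sigma_n)$ uniformly on $J$. Hence $(\hat r-1)R_-[z]=\zeta_nz+o_p(1)$, where $\zeta_n=(\hat r-1)(1-p)\sigma_n^2/2$. Since $\sigma_n^2\ge n^{2/3}$, we have $|\zeta_n|\to_p\infty$. This proves (18) when $k\theta_0$ is an integer.

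Suppose $k\theta_0$ is not an integer. Given $\mathcal F_0$, the increment $R_1[z]-R_1[z']$ is binomial, with variance diverging in probability for $z'<z$. Its characteristic function at $2\pi k\theta_0$ thus tends to zero. By bounded convergence, the second absolute moment of $\int_{J'}\exp\{2\pi ik(\theta_0R_1[z]-\zeta_nz)\}dz$ tends to zero. This completes the proof of (18).

Write $f=f_n$, which no longer depends on $n$, and note that $\sigma_n/B_n^2=(r_n\sigma_n)^{-2}$. In case (d), $r_n\sigma_n=1$, and $m_n(z)=F(z,\Phi[z])+o_p(1)$ uniformly, with
$$F(z,x)=\sum_j\{f(j+x+uaz^\gamma)-f(j+x+u'az^\gamma)\}^2 .$$
In cases (b) and (c), $r_n\sigma_n\to0$. The same approximation then holds uniformly for $\Phi$ at any fixed positive distance or more from $\nu+\mathbb Z$, with
$$F(z,x)=(u-u')^2a^2z^{2\gamma}\sum_jf'(j+x)^2.$$
In each case $F$ is bounded, has period one in $x$, is continuous off $x\in\nu+\mathbb Z$, and satisfies $\int_0^1F(z,x)dx=m(z)$. By (18), the occupation measure of $(z,\Phi[z]\bmod1)$ converges weakly in probability to Lebesgue measure. This proves (17).

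*Step 4: conclusion.* By (15), $1\{|S|\le\epsilon\sigma_n\}$ converges in distribution in $L^1(J)$. With high probability it is therefore close in $L^1$ to a step function on a fixed fine partition. Thus (17) allows us to replace $m_n$ by $m$ when integrating against it. By (16),
$$\int_J\sigma_nk_z(R_+[z])\,dz-\frac1{2\epsilon}\int_Jm(z)1\{|S[z]|\le\epsilon\sigma_n\}\,dz$$
tends to zero in probability as $n\to\infty$ and then $\epsilon\to0$. The lemma follows from (15) and the definition of $L$. ∎

### B.5 The limit process

**Lemma 5.** *In cases (b)–(e), the pair $(U_n,\,u\mapsto\Xi_n(ur_n)/B_n)$ converges in distribution, uniformly on compact sets, to $(U,\mathbb G_K)$. Here $U\sim N(0,\Gamma)$ is independent of $(\mathbb S,\mathbb G_K)$. Given $\mathbb S$, the process $\mathbb G_K$ is centered Gaussian, vanishes at zero, and has increment variances*
$$\rho\int_0^K\Upsilon(az^\gamma|u-u'|)\,L(dz).$$

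*Proof.* By Lemma 3, the normalized increments have fourth moment at most $C|u-u'|^2$ for $|u-u'|\le1$. This gives tightness. By the last part of that lemma, it suffices to identify the finite-dimensional limits with the integral restricted to $J$.

Let $\mathcal X_n$ be a finite linear combination of the restricted, normalized martingales. Its jumps are $O\{\log(1+w_n)/B_n\}=O\{(\sigma_n\nu_n)^{-1/2}\}$. By Lemma 4 and polarization, $\langle\mathcal X_n\rangle$ converges jointly with (15) to the asserted conditional variance $\mathcal Q$, a function of $\mathbb S$ on $J$. Stop $\mathcal X_n$ when its predictable variation reaches a constant $q_0$.

Fix $t_0$, and let $U_n(t_0)$ be $U_n$ with its integrals stopped at $t_0$. It is $\mathcal F_{t_0}$-measurable and asymptotically normal. For $z_l\in J$ and constants $x_l$, let $\mathcal H_n$ be the martingale that starts at $t_0$ and ends at
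$$1_{E_0}\sum_lx_l\{\mathcal M_n[z_l]-\mathcal M_n(t_0)\}.$$
This terminal value converges to $\mathcal H=(1-p)^{1/2}\sum_lx_l\mathbb B(z_l)/z_l$, and $\langle\mathcal H_n\rangle\to_p\mathrm{var}(\mathcal H)$. By stopping, we may assume that $\langle\mathcal H_n\rangle$ is bounded.

Apply the Kunita–Watanabe inequality separately on $\{|S|\le\epsilon\sigma_n\}$ and its complement. The last part of Lemma 4 gives
$$|\langle\mathcal X_n,\mathcal H_n\rangle|\le C\big[q_0\,\mathrm{Leb}\{z\in J:|S[z]|\le\epsilon\sigma_n\}\big]^{1/2}+o_p(1).$$
The zero set of $\mathbb S$ has Lebesgue measure zero, so $\langle\mathcal X_n,\mathcal H_n\rangle\to_p0$.

The martingale $\mathcal Y_n=\mathcal X_n+\mathcal H_n$ has uniformly vanishing jumps and bounded predictable variation. Let $\mathcal K_n$ be the continuous compensator of $\sum(e^{i\Delta\mathcal Y_n}-1-i\Delta\mathcal Y_n)$. Then $\exp(i\mathcal Y_n-\mathcal K_n)$ is a bounded martingale, equal to one at $t_0$. Also $\mathcal K_n=-\langle\mathcal Y_n\rangle/2+o(1)$. Hence
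$$E\exp\{ixU_n(t_0)+i\mathcal Y_n+\langle\mathcal Y_n\rangle/2\}-Ee^{ixU_n(t_0)}\to0 .$$
Every joint subsequential limit therefore satisfies
$$E\exp\{ixU(t_0)+i\mathcal H+i\mathcal X+\min(\mathcal Q,q_0)/2\}=Ee^{ixU(t_0)}\,Ee^{i\mathcal H}.$$
Taking $\mathcal X_n=0$ shows that $U(t_0)$ and $\mathbb S$ are independent. Uniqueness of Fourier transforms then gives
$$E\{e^{i\mathcal X}\mid U(t_0),\mathbb S|_J\}=e^{-\min(\mathcal Q,q_0)/2}.$$
Finally, let $q_0\to\infty$, $t_0\to\infty$ and $z_0\to0$. The difference $U_n-U_n(t_0)$ is negligible in this limit, because the part of $\xi$ after $t_0$ tends to zero in $L^2$. ∎

### B.6 Completion of the proofs

We use the argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2) in the following form. Suppose processes converge in distribution, uniformly on compact sets, to a continuous process with an almost surely unique maximizer. Then any tight sequence of their maximizers converges in distribution to that maximizer.

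*Proof of Theorem 2.* In case (a), set $r_n=n^{-1/2}$ and $B_n=1$. Then $\phi_n(r_n)^2\le\sigma_n^3/(n\nu_n)=n^{b_1-b}/\nu\to0$.

We first bound the rate in all five cases. Consider the shell $2^{k-1}r_n<|h|\le2^kr_n$. When $|U_n|\le K$ and $k$ is large, (4) bounds the stopped part of (9) on this shell by $-c4^kB_n$. Lemmas 2 and 3 give
$$E\sup_{|h|\le2^kr_n}|\mathcal R_n(h)-\Xi_n(h)|\le C2^kB_n .$$
By Markov's inequality, the probability that (4), (9) and $|U_n|\le K$ hold and the shell contains a maximizer is at most $C2^{-k}$. Summing over large $k$ and using (8) gives $\hat\beta-\beta_0=O_p(r_n)$.

Now put $h=ur_n$, so that $\beta-\beta_0=ur_n\{1+o(1)\}$. Combine (5), (9) and Lemmas 2, 3 and 5, and let $K\to\infty$ using (8). Since $\mathbb S$ has a last zero, $\mathbb G_K$ converges in law to the process $\mathbb G_\infty$ obtained by integrating over all $z>0$. By the symmetry of this process, $\{\ell_n(\beta)-\ell_n(\beta_0)\}/B_n$ converges in distribution on compact sets to
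$$-\tfrac12\Sigma u^2+\begin{cases}uU&\text{in (a)},\\ uU+\mathbb G_\infty(u)&\text{in (b)},\\ \mathbb G_\infty(u)&\text{in (c)–(e)}.\end{cases}$$

In (b) and (c), $\mathbb G_\infty(u)=u(\Lambda_2/\nu)^{1/2}\mathcal N$. The limits in (a)–(c) are thus parabolas, with the stated maximizers.

In (e), $\mathbb G_\infty=(b_2-b)\Lambda_1^{1/2}\mathbb W$, with $\mathbb W$ independent of $\mathbb S$. Brownian scaling gives the stated multiple of $\mathcal C$.

In (d), $\mathbb G_\infty=\mathbb G$. Given $\mathbb S$, its increments are stationary, with positive variances bounded by $C\Lambda_2(u-u')^2$. It is therefore continuous and $o(u^2)$ at infinity, so the maximum is attained. A continuous Gaussian process on the line with nondegenerate increments almost surely has at most one maximizer (Kim and Pollard, 1990, Lemma 2.6).

The argmax theorem completes the proof. ∎

*Proof of Theorem 3.* Choose $K_1$ with $K_1\inf_h(\mu+ha)\ge2$, and now define $\tau_n$ by $ne^{-\gamma\tau_n}=K_1\nu_n$. Since $\eta<1/2\le b<1$, Lemma 1 applies. By (7), the floor is inactive before $\tau_n$ with probability tending to one.

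The contribution of $t>\tau_n$ to $\ell_n(\beta)-\ell_n(\beta_0)$ is a martingale term plus
$$P_n(h)=\int_{\tau_n}^\infty\{\lambda A\log(1+h)-\Delta_h\bar\lambda\}\,dt .$$
For these times, $IAf_n'\le KK_1$. After inserting $I$, the derivative in $h$ of the martingale term thus has variance $O(ne^{-\tau_n})=o(n)$. This term satisfies the bound of Lemma 2.

Put $y=ne^{-\gamma t}/\nu_n\in(0,K_1]$. By (6), the fluctuations of the risk sets after $\tau_n$ are $O_p\{(ne^{-\tau_n})^{1/2}\}=o_p(\nu_n)$. Hence $(A,S,\bar\lambda)/\nu_n\to_p(ay,\mu y,\lambda\mu y)$ uniformly in $y$. Also $A/\nu_n\le Ky$ when $I=1$, and $|dt|=dy/(\gamma y)$. Using (8), we obtain, uniformly in $h$,
$$\frac{P_n'(h)}{\nu_n}\to_p\frac{\lambda a}\gamma\int_0^{K_1}\left[\frac1{1+h}-\frac{\mu\,1\{(\mu+ha)y>1\}}{\mu+ha}\right]dy .$$
The limit is bounded and continuous in $h$, and it equals $\lambda a/(\gamma\mu)$ at $h=0$.

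The shell argument above, with $r_n=\nu_n/n$, now gives $\hat\beta-\beta_0=O_p(r_n)$. By (5), uniformly for bounded $u$,
$$\frac{\ell_n(\beta_0+r_nu)-\ell_n(\beta_0)}{nr_n^2}=u\left\{\frac{U_n}{\sqrt n\,r_n}+\frac{\lambda a}{\gamma\mu}\right\}-\frac12\Sigma u^2+o_p(1).$$
Maximizing the right side proves the theorem. ∎
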